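\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Regret Analysis of Batched Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kalkanl{\i} and \"Ozg\"ur that their
anytime Batched Thompson sampling policy has problem-dependent regret
$O(\log T)$ and minimax regret $O(\sqrt{KT\log T})$ with $K$ arms and time
horizon $T$. The proof has two lemmas. The first charges the pulls of a
suboptimal arm to the rounds in which the agent switches arms, weighted by
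posterior odds. The second bounds these odds by an integral of exponential
supermartingales, so that optional stopping applies to them directly. The
argument keeps the original dependence on every parameter. It also removes the
upper bound on the batch growth factor, and it covers the version of the policy
that uses all observed rewards.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent chooses repeatedly among arms with
unknown mean rewards and tries to lose little against the best one. In
applications such as clinical trials, the rewards arrive in batches, and the
number of batches should be small. \citet{perchet} studied this model for two
arms and \citet{gao} for many arms, with policies that eliminate arms.

Several batched forms of Thompson sampling \cite{thompson} have since been
analyzed. \citet{karbasi} end a batch whenever the pull count of an arm reaches
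a power of two, and adapt the analysis of \citet{agrawal}. \citet{karpov} prove
two-armed bounds for policies with an elimination step, and \citet{asymptotic}
prove almost sure asymptotic bounds. The subject of this paper is the policy of
\citet{source}, which counts \emph{cycles} instead of pulls and thereby uses
only $O(\log\log T)$ batches in expectation on a fixed instance.

Counting cycles creates a difficulty: a suboptimal arm can be played for a long
run during which no posterior is updated. The proof in \cite{source}, the only
one we know for this policy, splits the pull count into six sums and follows
these runs with two families of stopping times. It rests on two lemmas and three
propositions, which give estimation error bounds and second moments of inverse
Gaussian tail probabilities at random times.

Our contribution is a proof that needs neither the lengths of the runs nor these
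estimates. An inequality for a single round (Lemma~\ref{lem:round}) expresses
everything through the posterior odds that a sample falls on the wrong side of a
threshold. We write the odds as a ratio of two integrals and bound the
denominator by Jensen's inequality. What remains is an integral of
supermartingales (Lemma~\ref{lem:odds}). This one bound serves for both arms,
for their product, and for small and large sample sizes.

Several ingredients are borrowed. The midpoint threshold, the exponential
supermartingale and the idea of charging pulls to cycle boundaries appear in
\cite{source}. Inequality \eqref{eq:low} below is due to \citet{agrawal}.
Integrating exponential supermartingales is the method of mixtures
\cite{robbins}, and the use of Jensen's inequality on the denominator of a
posterior is standard in Bayesian asymptotics \cite{ghosal}. Within the
literature on Thompson sampling, \citet{bubeck} write ratios of selection
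probabilities as ratios of integrals, and \citet{liu} apply optional stopping to
the inverse posterior mass of the true model in a countable class.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
We write $\log$ for the natural logarithm, $\log_a$ for the logarithm to base
$a$, $\1(\cdot)$ for the indicator function, and $a\wedge b$ for $\min\{a,b\}$.

\subsection{Batched Multi-Armed Bandit}
There are $K\geq2$ arms. The reward vectors
$(Y_{1,t},\dots,Y_{K,t})\in[0,1]^K$, $t\geq1$, are i.i.d., with means
$\mu_1,\dots,\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i>0$ for $i\geq2$. In round $t$
the agent plays an arm $A_t$ and earns $Y_{A_t,t}$. The rounds are grouped into
batches with end points $0=T_0<T_1<\cdots$, and the rewards of a batch are
revealed only after its last round. We write $B(T)$ for the index of the batch
that contains round $T$. The pull counts and the expected regret are
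\[
N_i(T)=\sum_{t=1}^T\1(A_t=i),\qquad
\Ex[R(T)]=\sum_{i=2}^K\Delta_i\,\Ex[N_i(T)].
\]

\section{Batched Thompson Sampling}\label{sec:policy}

We recall the policy of \cite{source}. Its parameters are a batch growth factor
$\alpha>1$ and a variance $\sigma^2$.

The actions divide time into cycles. The first cycle begins in round $1$. A
cycle ends in the first round whose action differs from the opening action of
that cycle, and the next cycle begins one round later. Call a round
\emph{recorded} if it begins or ends a cycle. Let $M_j(t)$ be the number of
recorded rounds up to $t$ in which arm $j$ is played, and let $S_j(t)$ be the sum
of their rewards. For a round $t$ of the $r^{th}$ batch, put
\begin{equation}\label{eq:posterior}
m_j(t)=1+M_j(T_{r-1}),\qquad \hat\mu_j(t)=\frac{S_j(T_{r-1})}{m_j(t)},
\end{equation}
and $U_{j,r}=\max\{1,\lceil\alpha M_j(T_{r-1})\rceil\}$. The round proceeds as
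follows.
\begin{enumerate}
\item \textbf{Sample.} For each arm $j$, set
$\theta_j(t)=\hat\mu_j(t)+\sigma Z_j(t)/\sqrt{m_j(t)}$. The variables $Z_j(t)$
are standard normal, and independent of each other and of the rewards.
\item \textbf{Play.} Choose $A_t=\argmax_j\theta_j(t)$.
\item \textbf{Check the limits.} If round $t$ ends a cycle and $M_j(t)=U_{j,r}$
for some $j$, set $T_r=t$ and receive the rewards of the batch.
\end{enumerate}

The experiments in \cite{source} use a variant, which we call the
\emph{all-rewards version}. It has the same batching rule, but in
\eqref{eq:posterior} it replaces $M_j$ by $N_j$, and $S_j$ by the sum of all
rewards earned from arm $j$. Everything below holds for both versions.

\section{Main Results}

We begin with the regret.

\begin{theorem}\label{thm:regret}
Let $T\geq2$, $\alpha>1$ and $\sigma^2\geq1/2$. There are absolute constants
$C_1,C_2$ such that Batched Thompson sampling satisfies
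\begin{equation}\label{eq:pulls}
\Ex[N_i(T)]\leq C_1\alpha\sigma^2\frac{\log T}{\Delta_i^2}
\qquad\text{for every } i\geq2,
\end{equation}
and consequently
\begin{equation}\label{eq:regret}
\Ex[R(T)]\leq C_1\alpha\sigma^2\sum_{i=2}^K\frac{\log T}{\Delta_i},
\qquad
\Ex[R(T)]\leq C_2\,\sigma\sqrt{\alpha KT\log T}.
\end{equation}
\end{theorem}

The proof is in Sections~\ref{sec:switch}--\ref{sec:proof}. Theorem~1 of
\cite{source} gives these bounds when $1<\alpha\leq5\sigma^2/4$. That condition
forces $\sigma^2>4/5$, so Theorem~\ref{thm:regret} contains it. The wider range
allows, for example, any growth factor with the usual choice $\sigma^2=1$.

The batch complexity bounds of \cite{source} use the regret analysis only
through \eqref{eq:pulls}, so they extend to the same range.

\begin{theorem}\label{thm:batches}
Under the assumptions of Theorem~\ref{thm:regret}, let $n_i$ be the right side
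of \eqref{eq:pulls} for $i\geq2$, and let $n_1=\sum_{i=2}^Kn_i$. Then
\begin{gather*}
B(T)\leq1+K+K\log_\alpha(1+T/K),\\
\Ex[B(T)]\leq1+K+\sum_{j=1}^K\log_\alpha(1+n_j),
\qquad \Ex[B(T)]\leq1+2n_1.
\end{gather*}
\end{theorem}

Section~\ref{sec:batches} repeats the counting argument of \cite{source} for
completeness. The first bound is printed there with $T/K$ in place of $1+T/K$;
we state the form that the argument gives.

\section{Technical Analysis}

Apart from elementary integration, we use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{hoeffding}: if $Y\in[0,1]$ has mean $\mu$,
then $\Ex[e^{\lambda(Y-\mu)}]\leq e^{\lambda^2/8}$ for all real $\lambda$.
\item \emph{Optional stopping} \cite{durrett}: if $(X_t)_{t\geq1}$ is a
supermartingale and $\tau$ is a bounded stopping time, then
$\Ex[X_\tau]\leq\Ex[X_1]$.
\end{itemize}

Let $\G_t$ be the $\sigma$-field generated by the normal variables drawn and the
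rewards revealed before round $t$, and write $\Prob_t=\Prob(\cdot\mid\G_t)$. Let
$\F_t$ be generated by $\G_t$ and $Z_1(t),\dots,Z_K(t)$. Thus $\G_t$ determines
$A_{t-1}$, $m_j(t)$ and $\hat\mu_j(t)$, while $\F_t$ also determines $A_t$ and
whether round $t$ ends a batch.

Fix an arm $i\geq2$ and put
\[
x=\frac{\mu_1+\mu_i}{2},\qquad H=\frac{64\alpha\sigma^2}{\Delta_i^2}\geq32.
\]
For $j\in\{1,i\}$, let $E_j(t)$ be the event that the sample of arm $j$ is on the
wrong side of $x$, and let $w_j(t)$ be the odds of this event:
\[
E_1(t)=\{\theta_1(t)\leq x\},\qquad E_i(t)=\{\theta_i(t)>x\},\qquad
w_j(t)=\frac{\Prob_t(E_j(t))}{1-\Prob_t(E_j(t))}.
\]
Say that arm $j$ \emph{switches} in round $t$ if exactly one of $A_{t-1}$ and
$A_t$ equals $j$, where $A_0=0$. Denote this event by $F_j(t)$. Finally, $J$
ranges over the three sets $\{1\}$, $\{i\}$, $\{1,i\}$, and
\[
w_J(t)=\prod_{j\in J}w_j(t),\qquad F_J(t)=\bigcap_{j\in J}F_j(t),\qquad
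m_J(t)=\min_{j\in J}m_j(t).
\]

\subsection{Charging Pulls to Switches}\label{sec:switch}

The cycles and the limits $U_{j,r}$ enter the regret analysis only through the
following fact:
\begin{equation}\label{eq:count}
\text{arm $j$ switches at most $2\alpha m_j(t)$ times in rounds $1,\dots,t$.}
\end{equation}
Indeed, a round $s$ with $A_s=j\neq A_{s-1}$ begins or ends a cycle. So the agent
moves to arm $j$ at most $M_j(t)$ times, and she leaves it no more often. A batch
starts with $M_j<U_{j,r}$, and each cycle raises $M_j$ by at most one. Hence the
batching rule gives
$M_j(t)\leq U_{j,r}\leq1+\alpha M_j(T_{r-1})\leq\alpha m_j(t)$ throughout the
$r^{th}$ batch.

\begin{lemma}\label{lem:round}
For every round $t$,
\[
\Prob_t(A_t=i)\leq\sum_{j\in\{1,i\}}\Prob_t\big(F_j(t)\cap E_j(t)\big)
+\sum_Jw_J(t)\,\Prob_t\big(F_J(t)\big).
\]
\end{lemma}

\begin{proof}
We omit the argument $t$. Write $\Prob_t(A_t=i)=a+b$, where
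$a=\Prob_t(A_t=i,\ \theta_i\leq x)$ and $b=\Prob_t(A_t=i,\ \theta_i>x)$. Under
$\Prob_t$, the event $G=\{\theta_l\leq x\text{ for all }l\neq1\}$ is independent
of $\theta_1$. Therefore
\begin{align}
a&\leq\Prob_t(E_1\cap G)=w_1\Prob_t(E_1^c\cap G)\leq w_1\Prob_t(A_t=1),
\label{eq:low}\\
b&\leq\Prob_t(E_i)=w_i\Prob_t(\theta_i\leq x)
\leq w_i\big(\Prob_t(A_t\neq i)+a\big).\label{eq:high}
\end{align}
If $A_{t-1}=1$, then $a\leq\Prob_t(F_1\cap E_1)$. Otherwise $F_1=\{A_t=1\}$, and
\eqref{eq:low} gives $a\leq w_1\Prob_t(F_1)$.

If $A_{t-1}\neq i$, then $b=\Prob_t(F_i\cap E_i)$. Otherwise $F_i=\{A_t\neq i\}$
and $F_1\cap F_i=\{A_t=1\}$, so \eqref{eq:high} and \eqref{eq:low} give
$b\leq w_i\Prob_t(F_i)+w_1w_i\Prob_t(F_1\cap F_i)$.
\end{proof}

\subsection{Martingale Bound on the Odds}

\begin{lemma}\label{lem:odds}
Let $g(k)=7\sqrt{H/k}\;e^{-k/H}$. For every $J$, every real $k>0$ and every
bounded stopping time $\tau$ of $(\F_t)$,
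\[
\Ex\big[w_J(\tau)\,\1(2\alpha m_J(\tau)\geq k)\big]\leq g(k)^{|J|}.
\]
\end{lemma}

\begin{proof}
Put $D_1(t)=m_1(t)(\mu_1-\hat\mu_1(t))$, $D_i(t)=m_i(t)(\hat\mu_i(t)-\mu_i)$, and
\[
X_j(t,\lambda)=\exp\big(\lambda D_j(t)-\lambda^2m_j(t)/8\big),
\qquad\lambda\geq0.
\]
Since $D_j(1)\leq1$ and $m_j(1)=1$, we have
$X_j(1,\lambda)\leq e^{\lambda-\lambda^2/8}\leq e^2$. Each reward $Y$ that enters
the posterior of arm $j$ multiplies $X_j$ by
$\exp(\pm\lambda(Y-\mu_j)-\lambda^2/8)$.

The set of pulls whose rewards enter between rounds $t$ and $t+1$ is determined
by $\F_t$. Given $\F_t$, these rewards are independent and have their original
laws. This is because the event that the current batch began in round $s$, and on
this event all the variables generating $\F_t$, depend only on the normal
variables and the rewards of rounds before $s$. By Hoeffding's lemma,
$\prod_{j\in J}X_j(t,\lambda_j)$ is therefore an $(\F_t)$-supermartingale, and
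optional stopping gives
\begin{equation}\label{eq:stop}
\Ex\Big[\prod_{j\in J}X_j(\tau,\lambda_j)\Big]\leq e^{2|J|}
\qquad\text{for all }\lambda_j\geq0.
\end{equation}

We now compare $w_j$ with $X_j$. Let $\xi_1=2(\mu_1-\theta_1(t))/\Delta_i$ and
$\xi_i=2(\theta_i(t)-\mu_i)/\Delta_i$, so that $E_j(t)=\{\xi_j>1\}$ up to a null
set. Under $\Prob_t$, the Gaussian variable $\xi_j$ has density proportional to
\[
f(v)=\exp\big(\eta vD_j(t)-4\beta m_j(t)v^2\big),\qquad\text{where }
\eta=\frac{\Delta_i}{2\sigma^2},\quad
\beta=\frac{\Delta_i^2}{32\sigma^2}=\frac{2\alpha}{H}.
\]
The term linear in $v$ integrates to zero over $[-1/2,1/2]$, so Jensen's
inequality gives a lower bound that does not involve $D_j(t)$:
\[
\int_{-\infty}^1f\geq\int_{-1/2}^{1/2}f
\geq\exp\Big(\int_{-1/2}^{1/2}\log f\Big)\geq e^{-\beta m_j(t)}.
\]
Since $\eta^2/8=\beta/\sigma^2\leq2\beta$, it follows that for every $t$,
\begin{equation}\label{eq:mixture}
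w_j(t)=\frac{\int_1^\infty f}{\int_{-\infty}^1f}
\leq\int_1^\infty e^{\eta vD_j(t)-3\beta m_j(t)v^2}\,dv
\leq\int_1^\infty X_j(t,\eta v)\,e^{-\beta m_j(t)v^2}\,dv.
\end{equation}

If $2\alpha m_J(\tau)\geq k$, then $\beta m_j(\tau)\geq k/H$ for each $j\in J$.
Multiply \eqref{eq:mixture} over $j\in J$ at $t=\tau$, and apply \eqref{eq:stop}
under the integrals. This gives
\[
\Ex\big[w_J(\tau)\,\1(2\alpha m_J(\tau)\geq k)\big]
\leq\Big(e^2\int_1^\infty e^{-kv^2/H}\,dv\Big)^{|J|}\leq g(k)^{|J|},
\]
because $v^2\geq1+(v-1)^2$ for $v\geq1$, and $e^2\sqrt\pi/2<7$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}\label{sec:proof}

Take expectations in Lemma~\ref{lem:round} and sum over $t$. As $w_J(t)$ is
$\G_t$-measurable,
\begin{equation}\label{eq:split}
\Ex[N_i(T)]\leq\sum_{j\in\{1,i\}}\sum_{t=1}^T\Prob\big(F_j(t)\cap E_j(t)\big)
+\sum_J\Ex\Big[\sum_{t=1}^Tw_J(t)\1(F_J(t))\Big].
\end{equation}

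For the first sum, let $L=H\log T$. By \eqref{eq:count}, arm $j$ switches at most
$L$ times while $2\alpha m_j(t)<L$. For the other rounds we use
$\Prob_t(E_j(t))\leq w_j(t)$ and Lemma~\ref{lem:odds} with $\tau=t$. Thus
\[
\sum_{t=1}^T\Prob\big(F_j(t)\cap E_j(t)\big)\leq L+Tg(L)
=H\log T+\frac{7}{\sqrt{\log T}}\leq H\log T+9.
\]

For the second sum, let $\tau_k$ be the round in which $F_J$ occurs for the
$k^{th}$ time, or $\infty$ if there is none. If $\tau_k\leq T$, then
$2\alpha m_J(\tau_k)\geq k$ by \eqref{eq:count}. Lemma~\ref{lem:odds} with
$\tau=\tau_k\wedge T$ therefore gives
\[
\Ex\Big[\sum_{t=1}^Tw_J(t)\1(F_J(t))\Big]\leq\sum_{k=1}^Tg(k)^{|J|}\leq
\begin{cases}
\int_0^\infty g=7\sqrt\pi\,H\leq13H&\text{if }|J|=1,\\[3pt]
\sum_{k=1}^T49H/k\leq49H(1+\log T)&\text{if }|J|=2.
\end{cases}
\]

Since $H\geq32$ and $T\geq2$, inequality \eqref{eq:split} becomes
\[
\Ex[N_i(T)]\leq51H\log T+75H+18\leq161H\log T.
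\]
This is \eqref{eq:pulls} with $C_1=64\cdot161$. Multiplying by $\Delta_i$ and
summing gives the first bound in \eqref{eq:regret}. The Cauchy--Schwarz
inequality gives the second, with $C_2=\sqrt{C_1}$:
\[
\Ex[R(T)]^2\leq\Big(\sum_{i=2}^K\Delta_i^2\,\Ex[N_i(T)]\Big)
\Big(\sum_{i=2}^K\Ex[N_i(T)]\Big)\leq C_1\alpha\sigma^2KT\log T.
\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:batches}}\label{sec:batches}

We follow \cite{source}. Write $M_j=M_j(T_{B(T)-1})$, and let $k_j$ count those
of the first $B(T)-1$ batches in which arm $j$ reaches its limit. Then
$B(T)\leq1+\sum_jk_j$. Each such batch raises the recorded count of arm $j$ by at
least one, and by a factor of at least $\alpha$. Hence $k_j\leq M_j$ and
$k_j\leq1+\log_\alpha(1+M_j)$.

Now $M_j\leq N_j(T)$, and $M_1\leq\sum_{i\geq2}M_i$ because every completed cycle
contains two different arms. So $\sum_jM_j\leq T$, and \eqref{eq:pulls} gives
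$\Ex[M_j]\leq n_j$ for all $j$. The first two bounds follow from the concavity of
the logarithm, and the third from $\sum_jn_j=2n_1$. \qed

\end{document}
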